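# Generating Balanced Labeled Data from Imbalanced Positive-Unlabeled Data: A Staircase of Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-unlabeled (PU) learning trains a classifier without negative data. For imbalanced classes, Su, Chen and Xu showed that a reweighted PU risk agrees in expectation with the risk on an oversampled, fully labeled dataset. We ask how much PU data it takes to generate that dataset itself, up to a small total variation error. Suppose the positives lie in a known $d$-dimensional cube, on which the class posterior is $\beta$-Hölder, bounded away from zero, and at most $b<1$. Let $\pi$ be the class prior and $s=d/(2\beta)$. For $\beta\le1$ and $s>2$, we prove that generating $m_p$ positives and $m$ negatives takes

$$n_p\asymp m_p+(\pi m)^s,\qquad n_u\asymp \pi^{-1}(\pi m)^{\,s-(s-1)/\lceil 1/(1-b)\rceil}$$

positive and unlabeled examples. Both bounds are tight up to constants, and one algorithm attains them together. The exponent for unlabeled data is thus a step function of the largest posterior, with jumps at $1/2,2/3,3/4,\dots$. Both sample sizes are polynomially smaller than those obtained from the optimal rate for estimating the posterior.

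## 1 Introduction

A fraud analyst typically holds a short list of confirmed cases and a large pool of unchecked accounts. These are positive (P) and unlabeled (U) data, and positives are rare. Many tools for rare classes, such as undersampling and metric learning, also require negative (N) data.

Su *et al.* [2021] approach this situation by imagining a PN dataset whose positives have been oversampled, and by rewriting its risk in terms of PU data. The dataset is never produced. If it could be produced with the right joint distribution, then every PN method could be run on it unchanged. Every guarantee for that method would carry over, including guarantees for the F1 score, which is not an average of losses. We determine the cost of producing it.

Earlier work falls into three groups. The first bounds classification risk from PU data [du Plessis *et al.*, 2015; Kiryo *et al.*, 2017; Mansouri and Ben-David, 2025], or compares such bounds with those for PN data [Niu *et al.*, 2016]. These results fix a loss and a hypothesis class.

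The second group reconstructs the negative class. Elkan and Noto [2008] weight U data by an estimated posterior, and Hou *et al.* [2018] train generators for both classes. The closest sampling guarantee we know is due to Takagi and Sugiyama [2026], whose targets include the negative distribution. They prove asymptotic exactness when the posterior is realizable and bounded away from zero and one. Their main theorem is a limit statement, whereas we seek optimal sample sizes for an entire dataset.

The third group studies simulation itself. Our criterion is the deficiency of Le Cam [1964], which also underlies sample amplification [Axelrod *et al.*, 2020; 2022]. That work showed that generating data can be easier than learning, when the input already follows the target distribution. Sampling correctors [Canonne *et al.*, 2015] repair samples using structure in the target. Bernoulli factories [Keane and O'Brien, 1994; Huber, 2016] transform a coin of unknown bias, but need repeated flips of the same coin, which continuous features do not supply.

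This paper makes three contributions.

- We give an algorithm that generates the oversampled PN dataset from PU data, with no assumption on the feature density.
- We prove matching lower bounds for both sample sizes. Each holds even when the other sample is unlimited.
- We identify the cause of the staircase. Removing positives at posterior level $b$ requires clusters of $\lceil1/(1-b)\rceil$ nearby U points. To our knowledge, neither this effect nor these rates have appeared before.

## 2 Methodology

### 2.1 Formulation and Background

Let $P$ and $N$ be the class-conditional distributions on $\mathbb R^d$, and let $U=\pi P+(1-\pi)N$ with $\pi$ known. We observe $n_p$ independent draws from $P$ and, independently, $n_u$ from $U$. The posterior is $\eta=\pi\,dP/dU$, so

$$(1-\pi)\,dN=(1-\eta)\,dU. \tag{1}$$

The oversampled dataset has $m$ negatives and $m_p$ positives. For a target prior $\pi'$ we have $m_p/m=\pi'/(1-\pi')$.

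**The model.** Fix $\beta\in(0,1]$, $L>0$ and $0<a<b<1$, and put $\Omega=[0,1]^d$. For $0<\pi\le a$, let $\mathcal C_\pi$ consist of the pairs $(P,N)$ with $P(\Omega)=1$ for which $\eta$ has a version satisfying

$$a\le\eta(x)\le b,\qquad|\eta(x)-\eta(x')|\le L\|x-x'\|^\beta\qquad(x,x'\in\Omega).$$

Outside $\Omega$ we have $\eta=0$, and $N$ is unrestricted there. Thus positives may be very rare overall, but they form a constant fraction of the data in a known region. The distributions need not have densities.

**Definition.** An *$\varepsilon$-simulator* is a randomized map of the PU data whose output is within total variation distance $\varepsilon$ of $P^{\otimes m_p}\otimes N^{\otimes m}$ for every $(P,N)\in\mathcal C_\pi$.

Throughout, $\varepsilon\in(0,1)$ is fixed and

$$M=\pi m,\qquad s=\frac d{2\beta}>1,\qquad j=\Big\lceil\frac1{1-b}\Big\rceil\ge2 .$$

Equivalently, $j$ is the least integer with $b\le1-1/j$. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $d,\beta,L,a,b,\varepsilon$. They never depend on $\pi,m,m_p$ or $(P,N)$.

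### 2.2 Algorithm

By Eq. (1), it suffices to keep each U point $x$ independently with probability proportional to $1-\eta(x)$.

**A first attempt: estimating the posterior.** With $n$ observations, the minimax squared error for a $\beta$-Hölder regression function is $n^{-2\beta/(2\beta+d)}=n^{-1/(1+s)}$ [Stone, 1982]. Squared Hellinger errors add over the roughly $M$ negatives in $\Omega$. Certifying a filter through its estimation error therefore calls for $n$ of order $M^{1+s}$.

**Using neighbors as coins.** Merge a dense P sample with a sparse U sample. The odds that a merged point near $x$ came from U are then about $\tau/\eta(x)$, for a small known $\tau$. So the rare event of finding $j-1$ U points next to $x$ has probability roughly proportional to $\eta(x)^{1-j}$, at the resolution of the dense sample. We combine this event with a coarse pilot value $y$ for $\eta(x)$.

**Theorem 1.** *For $0\le y\le1-1/j$ and $a\le\eta\le1$, both summands of*

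$$\Phi(y,\eta)=\Big(1-\frac{jy}{j-1}\Big)+\frac{y^j}{(j-1)\eta^{j-1}}$$

*are non-negative, and*

$$0\le\Phi(y,\eta)-(1-\eta)\le\tfrac j2\,a^{1-j}(y-\eta)^2 .$$

*Proof.* Non-negativity is immediate. We have $\Phi(\eta,\eta)=1-\eta$ and $\partial_y\Phi(\eta,\eta)=0$. Also $\partial_y^2\Phi=jy^{j-2}\eta^{1-j}\in[0,ja^{1-j}]$ for $y\in[0,1]$. Apply Taylor's theorem. □

Cancelling a pilot's first-order error is a familiar idea from orthogonal estimation [Chernozhukov *et al.*, 2018]. Here the two summands must also serve as probabilities. The first is non-negative only for $y\le 1-1/j$, and this determines $j$.

**Ordering the points.** Fix a space-filling curve $\psi:[0,1]\to\Omega$ that is onto and satisfies $\|\psi(t)-\psi(t')\|\le C|t-t'|^{1/d}$ [Milne, 1980]. Order data points in $\Omega$ by $\min\psi^{-1}(x)$, breaking ties with independent uniform tags.

**Parameters.** Set

$$R=\lceil j/(s-1)\rceil,\qquad q=(j-1)R,\qquad c_0=e^{-q-1}.$$

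Let $r=s/2$ if $s>2$ and $r=(s+3)/4$ otherwise. Fix an integer $G>1/(r-1)$. For a large constant $A$, put

$$K=\lceil AM^s\rceil,\qquad k=\lceil A^{1/4}M^r\rceil .$$

Finally, define $\tau,n,\kappa>0$ by

$$n=\tau K,\qquad\kappa=\frac{\tau^{j-1}}{2R^{j-1}},\qquad c_0n\kappa=\frac{2M}{1-a}. \tag{2}$$

A *U sample of intensity $v$* consists of $\mathrm{Poi}(v/\pi)$ fresh U points. A *P sample of intensity $v$* consists of $\mathrm{Poi}(v)$ fresh P points.

---

**Algorithm 1** Generating the oversampled PN dataset

**Input:** P and U data. **Output:** $m_p$ positives and $m$ negatives.

1. **Cells.** Draw a U sample of intensity $n$. Cut the ordered cube into $k$ cells at the empirical quantiles of its points in $\Omega$.
2. **Pilots.** Draw $G$ groups of $j$ pairs, each pair being a P sample and a U sample of intensity $n/(Gj)$. If a pair has $X$ P points and $Z$ U points in a cell, its pilot value there is $\min\{X/(Z+1),\,1-1/j\}$.
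3. **Candidates and witnesses.** The candidates are a U sample of intensity $c_0n$. The witnesses are the points in $\Omega$ of a U sample of intensity $n$ and a P sample of intensity $K$.
4. Keep each candidate outside $\Omega$ with probability $\kappa$.
5. For each candidate in $\Omega$, in increasing order:
   - Take the first $q$ unused witnesses after it, and split them into $j-1$ consecutive blocks of length $R$. In each block, count the U points before the first P point (the count is $R$ if there is no P point). Let $V$ be the product of these counts. If the witnesses run out, set $V=0$.
   - Draw $B\sim\mathrm{Bernoulli}(\tau^{j-1})$. Discard the candidate if $B+V=0$. Otherwise call it *active*.
   - For an active candidate, take the values $y_1,\dots,y_j$ of the first pilot group not yet used in its cell. Keep the candidate with probability
$$\frac1{2R^{j-1}}\Big[B\Big(1-\frac{jy_1}{j-1}\Big)+V\,\frac{y_1\cdots y_j}{j-1}\Big]. \tag{3}$$
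6. Return $m_p$ unused P points, and $m$ kept candidates drawn uniformly without replacement.

---

The expression in Eq. (3) lies in $[0,1]$, because $y_i\le1-1/j$ and $V\le R^{j-1}$. If the input data, the pilot groups or the kept candidates run out, the algorithm returns an arbitrary dataset.

### 2.3 Theoretical Properties

**Theorem 2.** *Suppose that $s>2$, or that $s>1$ and $1/(1-b)$ is not an integer. There is a constant $C$ such that, for $M\ge C$, Algorithm 1 is an $\varepsilon$-simulator whenever*

$$n_p\ge m_p+CM^s\qquad\text{and}\qquad\pi n_u\ge CM^{\,s-(s-1)/j}.$$

**Theorem 3.** *Suppose that $s>1$. There are constants $c,C>0$ such that, for $M\ge C$, no $\varepsilon$-simulator exists if*

$$n_p\le c\,(m_p+M^s)\qquad\text{or}\qquad\pi n_u\le cM^{\,s-(s-1)/j}.$$

The proofs are in the supplementary material below. Since either inequality in Theorem 3 rules out simulation, extra data of one kind cannot improve the rate for the other.

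**Why a staircase appears.** The idea of the lower bound is as follows. A dataset of the required size detects perturbations of $\eta$ on a grid of about $M^s$ sites. With $P$ fixed, raising the U mass of a site by a fraction $\delta$ raises its N mass by a fraction $\delta/(1-\eta)$. The chance of seeing the site $z$ times rises by a fraction of only about $z\delta$. A simulator must therefore output sites that it has seen at least $1/(1-\eta)$ times on average.

Counts are integers, so for $\eta$ near $b$ a constant fraction of the output sites must have been seen at least $j$ times. The number of such sites is about $(\pi n_u)^j/M^{s(j-1)}$, and it must reach order $M$. Similar collision thresholds govern the estimation of Rényi entropy of integer order [Acharya *et al.*, 2017]. There the order is part of the question, whereas here it is determined by the class overlap.

## 3 Comparison

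Our results are theoretical, and we report no experiments.

**With posterior estimation.** The table gives the exponent of $M$ in the data needed for the negatives. Its last column is for a Lipschitz posterior in six dimensions, where $s=3$.

| Setting | $n_p$ | $\pi n_u$ | $(n_p,\pi n_u)$ at $s=3$ |
|---|---|---|---|
| Via estimation error | $s+1$ | $s+1$ | $(4,\,4)$ |
| Optimal, $b\le1/2$ | $s$ | $(s+1)/2$ | $(3,\,2)$ |
| Optimal, $1/2<b\le2/3$ | $s$ | $(2s+1)/3$ | $(3,\,7/3)$ |
| Optimal, $2/3<b\le3/4$ | $s$ | $(3s+1)/4$ | $(3,\,5/2)$ |

**With true PN data.** In terms of the two priors of Su *et al.* [2021], the optimal sizes are

$$n_p\asymp\frac{\pi'}{1-\pi'}\,m+(\pi m)^s,\qquad n_u\asymp m\,(\pi m)^{(s-1)(1-1/j)}.$$

The target prior $\pi'$ affects only the positives that are copied to the output. The cost of the missing labels is governed by $\pi$, and it falls as the imbalance grows. For $\pi'=1/2$, the simulator needs only a constant factor more positives than the balanced dataset contains exactly when $\pi=O(m^{-(1-1/s)})$.

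**With equality in expectation.** Total variation cannot increase under further processing. Hence any PN training procedure, run on the output of Algorithm 1, has expected F1 score within $\varepsilon$ of its value on the true oversampled data. The same holds for every score in $[0,1]$. Theorem 3 concerns this universal guarantee; a particular classification task may need much less data.

## 4 Conclusion

We determined how much imbalanced PU data is needed to generate an oversampled PN dataset under a Hölder posterior. The exponent for P data depends only on smoothness and dimension. The exponent for U data also jumps whenever the largest posterior crosses a value $1-1/j$.

Several cases are not covered: smoothness above one, the low-dimensional range $s\le1$, and the upper bound exactly at the jumps when $1<s\le2$. We also assume a known prior, a known region containing the positives, and a posterior bounded away from zero and one on that region. The constants grow quickly with $j$, and we have not optimized them.

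## Supplementary Material

In both proofs, constants do not depend on $A$ unless written $C_A$. The notation $o(1)$ refers to $M\to\infty$ with all constants fixed, uniformly in $\pi$ and over $\mathcal C_\pi$.

### A Proof of Theorem 2

We compare the algorithm with an ideal filter that keeps each candidate $x$ independently with probability

$$p^*_x=\kappa(1-\eta(x)).$$

By Eqs. (1) and (2), the ideal kept points form a Poisson process with mean measure $2m\frac{1-\pi}{1-a}N$. There are at least $m$ of them with probability $1-o(1)$. Given their number, they are i.i.d. from $N$.

**Step 1: sample sizes.** Eq. (2) gives $\tau\asymp(M/K)^{1/j}$. Hence

$$\tau^R=O(1/M),\qquad c\sqrt{MK}\le n\le C_AM^{s-(s-1)/j},\qquad \frac nk\ge cA^{1/4}M^{(s+1)/2-r}. \tag{4}$$

The last exponent is $1/2$ if $s>2$, and $(s-1)/4$ otherwise.

The total U intensity is at most $4n$, and the total P intensity is $K+n\le2K$ for large $M$. So $8n/\pi$ U points and $m_p+4K$ P points suffice with probability $1-o(1)$. We may therefore analyze the algorithm with unlimited input, in which case all its samples are independent Poisson processes. The $m_p$ output positives are independent of them. Until Step 5 we also allow infinitely many pilot groups, each with the stated intensity.

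**Step 2: reduction to an interval.** Let $\ell=U(\Omega)/\pi\in[1,1/a]$. Identify each tagged point of $\Omega$ with the $U/\pi$-mass of the tagged points preceding it. The tags remove atoms, so this identification loses only a null set. U and P samples of intensity $v$ become Poisson processes on $[0,\ell]$ with rates $v$ and $v\eta(t)$.

Write $\operatorname{osc}(I)$ for the oscillation of $\eta$ on an interval $I$. Disjoint intervals correspond to parameter ranges of $\psi$ with disjoint interiors, and $\eta\circ\psi$ is Hölder with exponent $\beta/d=1/(2s)$. Therefore

$$\sum_i\operatorname{osc}(I_i)^{2s}\le C\quad\text{for every family of disjoint intervals.} \tag{5}$$

**Step 3: the pilots.** The length of a cell is a sum of about $n\ell/k$ uniform spacings, and $n/k$ grows as a power of $M$. By Chernoff and union bounds, with probability $1-o(1)$ all cells have length in $[\ell/(2k),2\ell/k]$. Fix such a partition. Eq. (5) and Hölder's inequality give

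$$\sum_J|J|\operatorname{osc}(J)^4\le Ck^{-\min\{1,2/s\}}. \tag{6}$$

Let $\eta_J$ be the average of $\eta$ on a cell $J$. Let $\bar y_J$ be the mean of a pilot value there, and put $\Delta=\max_J|\bar y_J-\eta_J|$. The pilot counts are independent, with

$$X\sim\mathrm{Poi}(\lambda\eta_J),\qquad Z\sim\mathrm{Poi}(\lambda),\qquad \lambda=\frac{n|J|}{Gj}\asymp \frac nk.$$

We have $\mathbb E(X-\eta_J(Z+1))^2\le2\lambda+1$ and $\mathbb E(Z+1)^{-2}\le2/\lambda^2$. Clipping at $1-1/j\ge\eta_J$ cannot increase the distance to $\eta_J$. By Cauchy–Schwarz, $|\bar y_J-\eta_J|\le C\lambda^{-1/2}$.

If $b<1-1/j$, more is true. The ratio $X/(Z+1)$ has mean $\eta_J(1-e^{-\lambda})$ and bounded second moment, and it is clipped with probability at most $2e^{-c\lambda}$. Thus $|\bar y_J-\eta_J|\le Ce^{-c\lambda}$. Under the hypotheses of the theorem, Eq. (4) now yields

$$M\Delta^4\le CA^{-1/2}\ \text{ if }s>2,\qquad M\Delta^4=o(1)\ \text{ if }s\le2. \tag{7}$$

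**Step 4: the witnesses are close.** For a candidate $x$, let $W_x$ be the largest value of $|\eta(w)-\eta(x)|$ over its witnesses $w$. Set $W_x=1$ if it receives fewer than $q$. By the Mecke formula [Last and Penrose, 2017],

$$\mathbb E\sum_xW_x^2=c_0n\int_0^\ell\mathbb E W_t^2\,dt,$$

where on the right an extra candidate is inserted at $t$.

Let $\mathsf C$ and $\mathsf W$ count the other candidates and the witnesses. Suppose the inserted candidate has not received all its witnesses by position $t'>t$. Let $u\le t$ be the last candidate position at which no earlier candidate was still waiting. All witnesses in $[u,t']$ went to candidates in $[u,t]$ and did not meet their demand. Hence

$$q\,\mathsf C[u,t)-\mathsf W[u,t)>\mathsf W[t,t']-q .$$

As $u$ decreases, the exponential of the left side is a supermartingale starting at one. Indeed, witnesses have rate at least $n$, and $c_0(e^q-1)\le1-e^{-1}$. This supermartingale is independent of $\mathsf W[t,t']$. Witnesses also have rate at least $aK$, so the maximal inequality bounds the probability of the event by

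$$e^q\,\mathbb Ee^{-\mathsf W[t,t']}\le e^qe^{-aK(t'-t)/2}.$$

Divide $[0,\ell]$ into $K$ equal intervals $I_1,\dots,I_K$. Write $I_{i,h}=I_i\cup\dots\cup I_{\min\{i+h,K\}}$. For $t\in I_i$, the preceding bound gives

$$\mathbb EW_t^2\le C\sum_{h\ge0}e^{-ah/2}\operatorname{osc}(I_{i,h})^2+Ce^{-a(K-i)/2}.$$

For fixed $h$, the intervals $I_{i,h}$ split into $h+1$ families of disjoint intervals. By Eq. (5) and Hölder's inequality,

$$\sum_i\operatorname{osc}(I_{i,h})^2\le CK^{1-1/s}(h+1)^{1/s}.$$

Summing over $h$ and integrating over $t$, we obtain

$$\mathbb E\sum_xW_x^2\le CnK^{-1/s}. \tag{8}$$

**Step 5: comparison with the ideal filter.** Condition on the positions of all candidates and witnesses, but not on which sample each witness came from. The origins are then independent, and a witness $w$ is a U point with probability $\tau/(\tau+\eta(w))$.

Consider a candidate $x$ with $q$ witnesses, and put $\theta=\tau/(\tau+\eta(x))$. Each of its block counts has conditional mean

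$$(\theta+\dots+\theta^R)(1+O(W_x))=\frac\tau{\eta(x)}\big(1+O(W_x+\tau^R)\big).$$

The blocks are independent, so

$$\mathbb EV=(\tau/\eta(x))^{j-1}\big(1+O(W_x+\tau^R)\big).$$

Different candidates use disjoint witnesses. Given all values of $B$ and $V$, the active candidates use distinct pairs of cell and pilot group. Their pilot values are therefore independent, with laws depending only on their cells. It follows that, given the positions, the decisions to keep the candidates are independent.

By Eq. (3) and Theorem 1, a candidate $x$ in cell $J$ is kept with probability

$$p_x=\kappa\big[\Phi(\bar y_J,\eta(x))+O(W_x+\tau^R)\big]=p_x^*+\kappa\,O\big(W_x+\tau^R+\operatorname{osc}(J)^2+\Delta^2\big).$$

This also holds for a candidate with too few witnesses, since then $W_x=1$. Outside $\Omega$ we have $p_x=p^*_x$.

On $\Omega$ we have $\kappa(1-b)\le p_x^*\le1/2$. The conditional Kullback–Leibler divergence of the actual decisions from the ideal ones is at most

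$$\sum_x\frac{(p_x-p_x^*)^2}{p_x^*(1-p_x^*)}.$$

By $n\kappa\asymp M$ and Eqs. (4) and (6)–(8), its expectation is at most

$$CM\big(K^{-1/s}+\tau^{2R}+k^{-\min\{1,2/s\}}+\Delta^4\big)\le CA^{-1/(2s)}+o(1).$$

By Pinsker's and Jensen's inequalities, the two sets of kept points are within total variation distance $CA^{-1/(4s)}+o(1)$.

It remains to restore the limit of $G$ pilot groups. Given the positions, candidates are active independently, each with probability at most $\tau^{j-1}+(\tau/a)^{j-1}\le C\kappa$. The expected number of $(G+1)$-tuples of active candidates sharing a cell is therefore at most

$$k(CM/k)^{G+1}=O\big(M^{1-G(r-1)}\big)=o(1).$$

The total error is $CA^{-1/(4s)}+o(1)$. Taking $A$ large and then $M$ large proves the theorem. □

### B Proof of Theorem 3

Choose $\eta_0\in(a,b)$ with $1/(1-\eta_0)>j-1$. For a small constant $c_1>0$, we first rule out two cases:

- **Case U:** $\pi n_u\le n':=c_1M^{s-(s-1)/j}$. Put $\sigma=1$ and $\rho=1/(1-\eta_0)$.
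- **Case P:** $n_p\le n':=c_1M^s$. Put $\sigma=-1$ and $\rho=\eta_0/(1-\eta_0)$.

Fix $\zeta\in(0,1)$ with $3\zeta\le\rho$. In Case U, require also that $(j-1)(1+\zeta)+\zeta\le\rho-2\zeta$.

**Step 1: a family of distributions.** For a large constant $A$, set

$$\delta=\sqrt{A/M},\qquad k=\lfloor(L/(3\delta))^{2s}\rfloor\asymp(M/A)^s.$$

Choose $k$ grid sites in $\Omega$ at mutual distance at least $k^{-1/d}$. Give them independent uniform signs $\omega_x$, with average $\bar\omega$. Define a distribution on the sites by

$$Q_\omega(x)=\frac{1+\sigma\delta\omega_x}{k(1+\sigma\delta\bar\omega)}.$$

Let $U(\Omega)=\pi/\eta_0$, and put the rest of $U$ on one fixed point outside $\Omega$. In Case U, let $U(\cdot\mid\Omega)=Q_\omega$ and let $P$ be uniform on the sites. In Case P, let $P=Q_\omega$ and let $U(\cdot\mid\Omega)$ be uniform on the sites. In each case the other sample carries no information about $\omega$, whatever its size.

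For large $M$, the posterior on the sites takes at most two values, both $\eta_0+O(\delta)$. They differ by at most $3\delta\le Lk^{-\beta/d}$. Extend the posterior to $\Omega$ by $x\mapsto\min_{x'}\{\eta(x')+L\|x-x'\|^\beta\}$, with $x'$ ranging over the sites, and truncate it to $[a,b]$. This shows that each pair, with $N$ given by Eq. (1), lies in $\mathcal C_\pi$.

The mass

$$\nu=N(\Omega)=\frac{\pi(1-\eta_0)}{\eta_0(1-\pi)}$$

does not depend on $\omega$. Put $D=m\nu\asymp M$. The N masses $N_\pm$ of sites with sign $\pm1$ satisfy

$$N_\pm=\frac\nu k(1+O(\delta)),\qquad N_+-N_-=\frac{2\rho\delta\nu}{k(1+\sigma\delta\bar\omega)}. \tag{9}$$

For a dataset, let $S$ be the set of distinct sites among its negatives. Define

$$T=\sum_{x\in S}\omega_x,\qquad\mathcal E=\{|S|\le(1+\zeta)D,\ \ T\ge(\rho-\zeta)\delta D\}.$$

**Step 2: true data satisfy $\mathcal E$.** Given $\omega$, a site with sign $\pm1$ belongs to $S$ with probability $f_\pm=1-(1-N_\pm)^m$. Since $D/k=o(1)$, Eq. (9) and the mean value theorem give

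$$f_\pm=O(D/k),\qquad f_+-f_-=\frac{2\rho\delta D}k(1+o(1)).$$

Thus

$$\mathbb E[T\mid\omega]=\tfrac k2(f_+-f_-)+\tfrac k2\bar\omega(f_++f_-)=\rho\delta D(1+o(1))+O(D|\bar\omega|).$$

The last term is $o(\delta D)$ in probability, because $k^{-1/2}=O(\delta^s)$ and $s>1$.

Resampling one negative changes $T$ by at most $2$, and only if the old or the new point is in $\Omega$. The Efron–Stein inequality therefore gives $\operatorname{Var}(T\mid\omega)\le4D$. Moreover, $|S|$ is at most a binomial variable with mean $D$. Since $\delta^2D\asymp A$, Chebyshev's inequality yields

$$\Pr\nolimits_{\rm true}(\mathcal E)\ge1-C/A-o(1). \tag{10}$$

**Step 3: simulated data do not.** Put $\lambda=4n'/(\eta_0k)$. Consider counts that are independent given $\omega$, with

$$Z_x\sim\mathrm{Poi}\big(\lambda(1+\sigma\delta\omega_x)\big).$$

List each site $Z_x$ times, in random order. Given its length, the list is i.i.d. from $Q_\omega$, and its length is Poisson with mean at least $2n'/\eta_0$.

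The simulator's input requires $n_p\le n'$ draws from $Q_\omega$ in Case P. It requires $\mathrm{Bin}(n_u,\pi/\eta_0)$ draws in Case U. The rest of the input can be generated without knowing $\omega$. So, at a cost of $o(1)$ in total variation, we may assume that $S$ is a randomized function of $Z=(Z_x)$.

Given $Z$ and $S$, the signs are then independent. By Bayes' rule,

$$\mathbb E[\omega_x\mid Z,S]=\tanh\big(\sigma(Z_x\operatorname{artanh}\delta-\lambda\delta)\big). \tag{11}$$

In Case P, this is at most $\lambda\delta$, and $\lambda\le C_Ac_1$. Take $c_1$ small enough that $\lambda(1+\zeta)\le\zeta$. On the event $|S|\le(1+\zeta)D$, we then have

$$\mathbb E[T\mid Z,S]\le(\rho-2\zeta)\delta D. \tag{12}$$

In Case U, the right side of Eq. (11) is at most $\delta Z_x$, because $\tanh(zt)\le z\tanh t$ for integers $z\ge0$ and $t\ge0$. Hence

$$\mathbb E[T\mid Z,S]\le\delta\big((j-1)|S|+Y\big),\qquad Y=\sum_xZ_x\mathbf 1\{Z_x\ge j\}.$$

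For $z\ge j$ we have $z\le z(z-1)\cdots(z-j+1)$. The Poisson factorial moments therefore give

$$\mathbb EY\le k(2\lambda)^j=(8n'/\eta_0)^jk^{1-j}\le C_Ac_1^jM .$$

By Markov's inequality, $Y\le\zeta D$ except with probability $C_Ac_1^j$. If also $|S|\le(1+\zeta)D$, the choice of $\zeta$ gives Eq. (12) again.

In both cases $\operatorname{Var}(T\mid Z,S)\le|S|$. Chebyshev's inequality and Eq. (12) now yield

$$\Pr\nolimits_{\rm sim}(\mathcal E)\le C/A+C_Ac_1^j+o(1). \tag{13}$$

For an $\varepsilon$-simulator, the probabilities of $\mathcal E$ differ by at most $\varepsilon$ for every $\omega$, and hence on average. This contradicts Eqs. (10) and (13) when we take $A$ large, then $c_1$ small, and then $M$ large. Both cases are ruled out.

**Step 4: the term $m_p$.** If $m_p\le M^s$, Case P already gives the claim. Suppose instead that $m_p>M^s$ and $n_p\le c_2m_p$.

Let $U$ put mass $\pi/(2\eta_0)$ on each of two corners of $\Omega$, and the rest outside $\Omega$. For a fixed integer $h$, consider the distributions on these corners

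$$P_i=(\tfrac12+t_i,\tfrac12-t_i),\qquad t_i=ih/\sqrt{m_p},\qquad i=1,\dots,h.$$

For large $M$, each defines a pair in $\mathcal C_\pi$ with this same $U$.

By Chebyshev's inequality, $m_p$ true positives identify $i$ with probability at least $1-h^{-2}$. A simulator would thus identify $i$ from PU data with probability at least $1-\varepsilon-h^{-2}$.

However, each input distribution has divergence at most $4n_pt_i^2\le4c_2h^4$ from the input distribution with $t=0$. By Pinsker's inequality, the success probability averaged over $i$ is at most $1/h+\sqrt{2c_2}\,h^2$. Taking $h$ large and then $c_2$ small gives a contradiction.

Hence every $\varepsilon$-simulator has $n_p>c(m_p+M^s)$ and $\pi n_u>cM^{s-(s-1)/j}$. □
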